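\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,titlesec,hyperref}
\usepackage[margin=3cm]{geometry}
\titleformat{\subsection}[runin]{\normalfont\itshape}{\thesubsection\hspace{8pt}}{3pt}{}[.]

\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\Z{\mathcal{Z}}
\newcommand\Perm{\mathcal{P}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sep}{sep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Tails and records of Elo rating systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When games are played at random, the Elo ratings of $N$ players form a Markov chain. Its stationary distribution is known to have full support and a finite exponential moment. We ask how rare the extreme ratings really are. We show that the tail is governed by the norm whose unit ball is the permutohedron, and that it is doubly exponential for the usual logistic system. For games that can be won outright, we prove that the logarithm of the probability of a distant half-space has an exact rate, and we identify the rate for one player's rating up to a factor that tends to $1$ with $N$. For continuous scores we compute the tail of each rating explicitly: to leading logarithmic order, it does not depend on the players' skills. We also determine, up to $o(1)$, the all-time record of each player and the highest rating that $N$ players can produce with a given number of rigged games.
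\end{abstract}

\section{Introduction}

\subsection{Elo rating}

The Elo system \cite{elo} ranks the members of a league by letting them trade points. It was designed for chess, and has become a standard way to summarize pairwise contests. Suppose that players $i$ and $j$ meet, and that $i$ obtains the score $s\in[-1,1]$, where $1$ is a win and $-1$ a loss. The vector $x=(x^1,\ldots,x^N)$ of ratings is then updated by
\begin{equation}\label{eq:rule}
x\leftarrow x+K\{s-b(x^i-x^j)\}(e_i-e_j).
\end{equation}
Here $e_i$ is the $i$-th canonical vector, $K>0$ is the \emph{$K$-factor}, and the increasing function $b$ predicts the score from the difference of ratings. The usual choice is the \emph{logistic} function $b(u)=\tanh(cu)$. Multiplying the ratings and $K$ by $2c$ reduces it to $b(u)=\tanh(u/2)$.

If the pair of players is drawn uniformly at each step and the score is random, we obtain the \emph{Elo process} $(X_t)_{t\geq0}$. It is a Markov chain on $\Z_N=\{x\in\RR^N:\sum_i x^i=0\}$, with a unique stationary distribution $\pi$.

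Cortez and Tossounian \cite{CT} proved that $\pi$ charges every open set and has a finite exponential moment. Thus every list of ratings is approximated sooner or later, but the extreme ones are rare. How rare are they? There is a reason to expect a decay much faster than exponential. A player who is far ahead earns almost nothing for a win and pays almost $2K$ for a loss. To keep rising, this player needs a highly rated opponent, who needs one in turn. A single extreme rating therefore involves the whole league.

\subsection{Relevant literature, main results, and methodology}

Convergence to $\pi$ for general $N$ goes back to Aldous \cite{aldous}, and an exponential rate is obtained in \cite{CT}. Olesker-Taylor and Zanetti \cite{OZ} study a variant with capped ratings, and ask whether the uncapped ratings of a large league stay small for a long time. Nozawa \cite{nozawa} works with rating-based matching, and obtains exponential moments uniformly in $N$ by counting the games that cross each cut of the ranking. To our knowledge, no bound better than exponential has been given for the tail of $\pi$, nor any quantitative lower bound.

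The closest work in method is that of Shah \cite{shah}, who asks how high a rating can be pushed with a given number of rigged games. He settles the case of two players up to an additive constant, and gives upper and lower bounds for larger leagues. We take from him the idea of a \emph{ladder}, in which each player beats the next one, and, up to normalization, the function
\[
F(r)=\int_0^r\frac{du}{1-b(u)},\qquad r\in\RR.
\]

To state our results, let $\Vert\cdot\Vert$ be the Euclidean norm, and write $x(A)=\sum_{i\in A}x^i$ for a set $A$ of players. Define
\[
m_k=\frac{k(N-k)}2,\qquad |x|_*=\max_{0<|A|<N}\frac{x(A)}{m_{|A|}}.
\]
This is a norm on $\Z_N$. By Rado's theorem \cite{rado}, its unit ball is the \emph{permutohedron} $\Perm$, the convex hull of the permutations of $(\frac{N-1}2,\frac{N-3}2,\ldots,-\frac{N-1}2)$. Consequently,
\[
\ell(w):=\max_{x\in\Perm}w\cdot x=\frac12\sum_{i<j}|w^i-w^j|,\qquad w\in\RR^N.
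\]
We always assume conditions (A1)--(A5) below. Writing $S^{ij}$ for the random score of $i$ against $j$, we distinguish two kinds of scores.
\begin{itemize}
\item[(D)] \emph{Decisive scores}: $p:=\min_{i\neq j}\PP(S^{ij}=1)>0$. This covers win/loss and win/draw/loss games.
\item[(C)] \emph{Continuous scores}: for some $\alpha>0$ and all $i\neq j$, we have $\PP(S^{ij}>1-\epsilon)=\epsilon^{\alpha+o(1)}$ as $\epsilon\to0$. A positive continuous density on $[-1,1]$ gives $\alpha=1$.
\end{itemize}

\begin{theorem}[shape of the tail]\label{thm:shape}
There is a constant $C$ such that, for all $r\geq0$,
\[
\pi(|x|_*\geq r)\leq C\exp\{-F(r-8K)/C\}.
\]
Under \textup{(D)}, it can be chosen so that also, for all $y\in\Z_N$,
\[
\pi(\Vert x-y\Vert\leq C)\geq\exp\{-C\,F(|y|_*+C)\}.
\]
\end{theorem}

Thus the mass of $\pi$ near $y$ is determined, up to the constants, by $|y|_*$ alone. For the logistic function $F(r)\sim e^r/2$. The tail is then doubly exponential, and its level sets lie within a bounded distance of permutohedra, whatever the skills and the $K$-factor. In this case we can go further. Let
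\[
\Gamma_N=\frac{N-1}{4}\bigl(N!\,(N-1)!\bigr)^{1/(N-1)},
\]
so that $\Gamma_2=1/2$, $\Gamma_3=\sqrt3$, and $\Gamma_N\sim N^3/(4e^2)$.

\begin{theorem}[exact tail]\label{thm:exact}
Let $b(u)=\tanh(u/2)$, and let $r\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under \textup{(D)}, for every non-constant $w\in\RR^N$ there is $I(w)\in(0,\infty)$ such that
\[
\log\pi\bigl(w\cdot x>\ell(w)\,r\bigr)\sim-I(w)\,e^r.
\]
For the rating of player $i$, we have $\ell(e_i)=\frac{N-1}2$ and
\begin{equation}\label{eq:Ibounds}
\frac{\Gamma_N}{2K}\log\Bigl(1+\frac{pN}2\Bigr)\leq I(e_i)\leq\frac{\Gamma_N}{2K}\log\frac{e^2N}{p}.
\end{equation}
\item Under \textup{(C)}, for every player $i$,
\[
\log\pi\Bigl(x^i>\frac{N-1}2\,r\Bigr)\sim-\frac{\alpha\,\Gamma_N}{2K}\,r\,e^r.
\]
\end{enumerate}
\end{theorem}

The two sides of \eqref{eq:Ibounds} are equivalent as $N\to\infty$ if $p$ stays bounded away from $0$. In (ii) the skills do not appear at all, so the weakest and the strongest player have the same tail at this precision. A similar dependence on the law of the noise near the edge of its support is known for perpetuities \cite{GG}.

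We prove three further results for the logistic function. Theorem \ref{thm:rigged} solves Shah's problem up to $o(1)$ for every fixed $N$. Theorem \ref{thm:fair} gives an explicit rate for the total spread of the ratings when every game is a fair coin toss; we do not have a closed formula for $I(w)$ in general. Theorem \ref{thm:records} gives the all-time record of each player, almost surely and up to $o(1)$.

The proof of Theorem \ref{thm:exact} has two main ingredients. The first is a potential, built from convex minorants, which measures how many games are needed to produce a list of ratings. The second is a thinning argument. We show that a history leading to very extreme ratings can be subsampled at random and lightly repaired, so as to produce less extreme ratings at a proportional cost in entropy.

\subsection{Assumptions and definitions}

Fix $N\geq2$. Our assumptions are those of \cite{CT}, with the range of $b$ made explicit.
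\begin{enumerate}[label=(A\arabic*)]
\item The initial ratings $X_0$ and the vector $\rho$ of true skills lie in $\Z_N$.
\item $b$ is an odd increasing bijection from $\RR$ to $(-1,1)$. It is $L$-Lipschitz, and its inverse is locally Lipschitz.
\item $S^{ij}=-S^{ji}$ takes values in $[-1,1]$ and has mean $b(\rho^i-\rho^j)$.
\item $KL<1$.
\item The support of each $S^{ij}$ contains $-1$ and $1$.
\end{enumerate}

\begin{definition}
A \emph{game} is a triple $(i,j,s)$ with $i\neq j$ and $s\in[-1,1]$, identified with $(j,i,-s)$. It acts on $\Z_N$ by \eqref{eq:rule}. The game $(i,j,1)$ is a \emph{win}, and we say that $i$ \emph{beats} $j$. Let $\mu$ be the law of $(i,j,S^{ij})$ for a uniformly chosen pair. The \emph{Elo process} applies to $X_0$ an independent sequence of i.i.d.\ games of law $\mu$.
\end{definition}

We write $\PP_x$ for the law of the process started at $x$. Under (D), each win has $\mu$-probability at least $2p/N^2$. Constants may depend on all the parameters of the model, including $N$. We use the following results of \cite{CT}.
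\begin{enumerate}[label=(F\arabic*)]
\item Every game is a $1$-Lipschitz map for $\Vert\cdot\Vert$. Two Elo processes driven by the same games satisfy $\Vert X_t-Y_t\Vert\to0$ a.s.
\item There is a unique stationary distribution $\pi$, and its support is $\Z_N$.
\item There are $\theta_0,R>0$ and $\lambda_0<1$ such that $\int e^{\theta_0\Vert x\Vert}\pi(dx)<\infty$, and $\EE_x[e^{\theta_0\Vert X_1\Vert}]\leq\lambda_0e^{\theta_0\Vert x\Vert}$ whenever $\Vert x\Vert>R$.
\end{enumerate}

Finally, a \emph{profile} is a sequence $h=(h_0,\ldots,h_N)$ with $h_0=h_N=0$. Profiles are compared coordinatewise. The \emph{gaps} of $h$ are
\[
g_k(h)=2h_k-h_{k-1}-h_{k+1},\qquad 0<k<N.
\]
The profile $m=(m_k)$ has all gaps equal to $1$. For $x\in\Z_N$, the profile $\sigma_k(x)=x^1+\cdots+x^k$ has gaps $x^k-x^{k+1}$, and a game between $k$ and $k+1$ changes only $\sigma_k$.

\subsection{Plan of the paper}

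The sections depend on each other as follows.
\begin{itemize}
\item Section \ref{sec:shape} proves Theorem \ref{thm:shape}. Lemma \ref{lem:return} reduces all our upper bounds on $\pi$ to statements about finitely many games.
\item Section \ref{sec:rigged} is deterministic. It constructs optimal ladders (Lemma \ref{lem:stages}), proves their optimality (Lemma \ref{lem:climbs}), and shows that large upsets are always rare (Lemma \ref{lem:upsets}).
\item Section \ref{sec:exact} combines these estimates with thinning (Lemma \ref{lem:thinning}) to prove Theorem \ref{thm:exact}.
\item Section \ref{sec:applications} treats fair leagues and records, and Section \ref{sec:conclusion} lists open questions.
\end{itemize}

\section{The shape of the tail}\label{sec:shape}

The permutohedron enters through the identity
\begin{equation}\label{eq:cut}
x^i-x^j=2x(A)-x(A\setminus\{i\})-x(A\cup\{j\}),\qquad i\in A,\ j\notin A.
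\end{equation}
It shows that a set of players which nearly attains the norm is far ahead of all the others.

\begin{lemma}\label{lem:gap}
If $|x|_*\leq r$, $i\in A$ and $j\notin A$, then $x^i-x^j\geq r+2\{x(A)-rm_{|A|}\}$.
\end{lemma}

\begin{proof}
Let $k=|A|$. The two sums subtracted in \eqref{eq:cut} total at most $r(m_{k-1}+m_{k+1})=r(2m_k-1)$.
\end{proof}

\begin{lemma}\label{lem:speed}
No game increases $F(|x|_*-8K)$ by more than $2K$.
\end{lemma}

\begin{proof}
Suppose that a game takes $x$ to $x'$, with $r=|x|_*<r'=|x'|_*$. Choose $A$ attaining the maximum that defines $|x'|_*$. Then some $i\in A$ has gained an amount $\delta>0$ from some $j\notin A$, and $\delta\leq K\{1-b(x^i-x^j)\}\leq2K$. Since $x(A)\geq rm_{|A|}-2K$, Lemma \ref{lem:gap} gives $x^i-x^j\geq r-4K$. As $m_{|A|}\geq1/2$, we get
\[
r'-r\leq2\delta\leq2K\{1-b(r-4K)\}\leq4K.
\]
On $[r-8K,r'-8K]$ we therefore have $F'\leq1/\{1-b(r-4K)\}$, and the claim follows.
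\end{proof}

Up to constants, this speed is attained in every direction.

\begin{lemma}\label{lem:reach}
For every $y\in\Z_N$, some sequence of at most $C\,F(|y|_*+4K)$ wins leads from $0$ to a point within distance $2K\sqrt N$ of $y$.
\end{lemma}

\begin{proof}
Relabel the players so that $y^1\geq\cdots\geq y^N$, and let $r=|y|_*$. We first go close to a vertex of $r\Perm$, and then come down to $y$.

As long as $u:=\min_{0<k<N}\sigma_k(x)/m_k$ is less than $r$, choose a minimizer $k$ and let $k$ beat $k+1$. Since $g_k(\sigma(x))\leq u\,g_k(m)=u$, the sum $\sigma_k$ grows by an amount between $K\{1-b(u)\}$ and $2K$. By convexity, $F(\sigma_k/m_k)$ grows by at least $K/m_k$. Hence $k$ is chosen at most $m_kF(r+4K)/K$ times. At the end,
\[
0\leq\sigma_k(y)\leq rm_k\leq\sigma_k(x)\leq rm_k+2K\qquad\text{for all }k.
\]
Next, as long as $\max_k\{\sigma_k(x)-\sigma_k(y)\}>0$, choose a maximizer $k$ and let $k+1$ beat $k$. Here $g_k(\sigma(x))\geq g_k(\sigma(y))\geq0$, so $\sigma_k$ decreases by an amount between $K$ and $2K$. After at most $C(r+4K)\leq C\,F(r+4K)$ games, every $\sigma_k(x)-\sigma_k(y)$ lies in $[-2K,0]$. Then $|x^k-y^k|\leq2K$ for all $k$.
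\end{proof}

\begin{lemma}\label{lem:return}
There is $C$ such that, for all Borel sets $U\subseteq\Z_N$ and all $n\geq1$,
\[
\pi(U)\leq Ce^{-n/C}+n\sup\{\PP_x(X_t\in U):\Vert x\Vert\leq R,\ 1\leq t\leq n\}.
\]
\end{lemma}

\begin{proof}
Let $X_0\sim\pi$. Iterating (F3), the probability that $\Vert X_t\Vert>R$ for all $t<n$ is at most $\lambda_0^n\,\EE[e^{\theta_0\Vert X_0\Vert}]$. On the complementary event, use a union bound over $t$ and the Markov property to bound the probability of $X_n\in U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
By Lemma \ref{lem:speed}, going from $\{\Vert x\Vert\leq R\}$ to $\{|x|_*\geq r\}$ takes at least $\{F(r-8K)-C\}/(2K)$ games. Apply Lemma \ref{lem:return} with the largest integer $n$ strictly below this number, so that the supremum vanishes. If $n<1$, the upper bound holds after enlarging $C$.

For the lower bound, let $X_0\sim\pi$, and let $n$ be the length of the sequence in Lemma \ref{lem:reach}. With probability at least $\pi(\Vert x\Vert\leq1)(2p/N^2)^n$, we have $\Vert X_0\Vert\leq1$ and the first $n$ games follow this sequence. Then $\Vert X_n-y\Vert\leq1+2K\sqrt N$ by (F1). The first factor is positive by (F2).
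\end{proof}

\section{Rigged games}\label{sec:rigged}

From now on $b(u)=\tanh(u/2)$. Set $\eta=2K$ and $\psi(u)=1/(1+e^u)$. In the game $(i,j,s)$, player $i$ gains
\begin{equation}\label{eq:gain}
\eta\,\psi(x^i-x^j)-K(1-s).
\end{equation}
This amount lies in $[-\eta,\eta]$ and is at most $\eta e^{-(x^i-x^j)}$. We also write
\[
M_k=\sum_{l=1}^{k-1}\frac{l(k-l)}2=\frac{k^3-k}{12},\qquad\text{so that}\qquad M_{k+1}-M_k=\frac{k(k+1)}4.
\]

We begin with the ladders. Fix $2\leq k\leq N$ and positive integers $n_1,\ldots,n_{k-1}$, and put $d_l=\log\frac{n_l}{l(k-l)}$. A \emph{round of size $k$} is any sequence of wins in which the winner always has the smaller label, and in which $l$ beats $l+1$ at least $n_l$ times for each $l<k$.

\begin{lemma}\label{lem:round}
There is a continuous function $\delta:\RR\to(0,\infty)$, with $\delta(\theta)\sim2\eta e^{-\theta}$ as $\theta\to\infty$, that has the following property. Let $B\leq\sigma(x)$ be a profile with $g_l(B)=\theta+d_l$ for $0<l<k$. Then any round leads from $x$ to a point $x'$ with $\sigma(x')\geq B'$, where
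\[
B'_l=B_l+\delta(\theta)\,\frac{l(k-l)^+}{2}.
\]
\end{lemma}

\begin{proof}
Let $u_l=\theta+d_l+N^2\eta e^{-\theta}/2$ and $\delta=2\eta\min_le^{d_l}\psi(u_l)\leq2\eta e^{-\theta}$. No $\sigma_l$ decreases during a round. Suppose that $\sigma_l(x')<B'_l$ for some $0<l<k$. Throughout the round, the rating difference between $l$ and $l+1$ is then at most
\[
2B'_l-B_{l-1}-B_{l+1}=\theta+d_l+\delta\,l(k-l)\leq u_l.
\]
So $\sigma_l$ has grown by at least $n_l\eta\psi(u_l)\geq\delta\,l(k-l)/2$, a contradiction.
\end{proof}

Since $g_l(B')=\theta+\delta(\theta)+d_l$ for $0<l<k$, the lemma can be iterated. The \emph{level} $\theta$ then tends to infinity, and $e^\theta$ grows by $2\eta+o(1)$ per round. To raise the first player, we build a ladder with the whole league and then retire the players one at a time, starting from the bottom.

\begin{lemma}\label{lem:stages}
Let each round of size $k$ consist of exactly $n_l=l(k-l)$ wins of $l$ against $l+1$, for $l<k$, in any order. For large $r$, there is a schedule of such rounds that leads from $0$ to $\{x^1>\frac{N-1}2r\}$ in $(\Gamma_N+o(1))e^r/\eta$ games. For each $2\leq k<N$, a proportion $\frac{2}{3(N-1)}+o(1)$ of the games belongs to rounds of size $k$.
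\end{lemma}

\begin{proof}
Define $\tau_1>\cdots>\tau_{N-1}$ by
\[
e^{\tau_k}=\frac{4}{k(k+1)}\cdot\frac{\Gamma_Ne^r}{N-1}.
\]
By the definition of $\Gamma_N$, their sum is $(N-1)r$. Here all $d_l$ vanish. Start with $B=0$ and $\theta=0$. For $k=N,N-1,\ldots,2$, play rounds of size $k$ until $\theta$ exceeds $\tau_{k-1}$, and call $\tau'_{k-1}=\tau_{k-1}+o(1)$ the level reached. In this stage $B_1$ grows by $(k-1)/2$ times the growth of $\theta$. So at the end,
\[
x^1\geq B_1=\frac12\sum_{k=1}^{N-1}\tau'_k>\frac{N-1}2r.
\]
A round of size $k$ has $2M_k$ games. Hence a stage with $k<N$ takes
\[
\frac{M_k}{\eta}(e^{\tau_{k-1}}-e^{\tau_k})+o(e^r)=\frac23\cdot\frac{\Gamma_Ne^r}{\eta(N-1)}+o(e^r)
\]
games. The stage $k=N$ takes $M_Ne^{\tau_{N-1}}/\eta+o(e^r)$ games, which is the same expression with $\frac{N+1}3$ in place of $\frac23$. These coefficients add up to $N-1$.
\end{proof}

To show that this strategy is optimal, we introduce a potential. For a profile $h$ and $\theta\in\RR$, let $h^\theta$ be the profile such that $h^\theta-\theta m$ is the greatest convex minorant of $h-\theta m$ on $\{0,\ldots,N\}$. In other words, $h^\theta$ is the largest profile below $h$ whose gaps are at most $\theta$. It equals $h$ for large $\theta$, and $\theta m$ for very negative $\theta$. Define
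\[
V(h)=\int_{-\infty}^\infty e^\theta\sum_l(h_l-h_l^\theta)\,d\theta.
\]

\begin{lemma}[the potential]\label{lem:V}
For every profile $h$, every $t\in\RR$ and $0<k<N$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $V(h+tm)=e^tV(h)$, \ $V(h)\geq m_ke^{h_k/m_k}$, \ and \ $V(h)\geq M_Ne^{\sum_lh_l/M_N}$.
\item $V$ is differentiable, and $\partial V/\partial h_k\leq e^{g_k(h)}$.
\item $V(h)\geq\Gamma_Ne^{2h_1/(N-1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The identity follows from $(h+tm)^\theta=h^{\theta-t}+tm$. The inequalities follow from $h^\theta\leq\min(h,\theta m)$, together with $\int e^\theta(y-\theta a)^+d\theta=ae^{y/a}$ for $a>0$.

(b) Call $k$ a \emph{contact point} if $h_k^\theta=h_k$. This happens when the value of $h-\theta m$ at $k$ lies on or below all the chords that span $k$. Each chord imposes a lower bound on $\theta$ which is linear in $h$. So $k$ is a contact point exactly when $\theta\geq\theta_k$, for some $\theta_k$ that depends continuously on $h$. The endpoints $0$ and $N$ are always contact points. Between consecutive contact points $a<a'$,
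\begin{equation}\label{eq:arc}
h_l^\theta=\frac{(a'-l)h_a+(l-a)h_{a'}}{a'-a}+\theta\,\frac{(l-a)(a'-l)}2.
\end{equation}
When $\theta\notin\{\theta_1,\ldots,\theta_{N-1}\}$, the set of contact points is locally constant in $(h,\theta)$. Moreover $h\mapsto h^\theta$ is $1$-Lipschitz for the maximum norm, and the integrand of $V$ vanishes for $\theta\geq\max_l\theta_l$. We may therefore differentiate under the integral sign.

For $\theta>\theta_k$, let $k_-<k<k_+$ be the contact points next to $k$, and put $n(\theta)=(k_+-k_-)/2-1\geq0$. By \eqref{eq:arc}, the derivative of $\sum_l(h_l-h_l^\theta)$ with respect to $h_k$ is $1$ for $\theta<\theta_k$, and $-n(\theta)$ for $\theta>\theta_k$.

Again by \eqref{eq:arc}, the continuous function $\theta\mapsto g_k(h^\theta)$ equals $\theta$ for $\theta\leq\theta_k$, and has derivative $-n(\theta)$ afterwards. It is eventually equal to $g_k(h)$, so $\int_{\theta_k}^\infty n(\theta)\,d\theta=\theta_k-g_k(h)$. Consequently,
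\[
\frac{\partial V}{\partial h_k}=e^{\theta_k}-\int_{\theta_k}^\infty e^\theta n(\theta)\,d\theta\leq e^{\theta_k}\{1+g_k(h)-\theta_k\}\leq e^{g_k(h)}.
\]

(c) Let $a(\theta)$ be the first positive contact point, and let $\tau_k=\min(\theta_1,\ldots,\theta_k)$. Then $a(\theta)>k$ if and only if $\theta<\tau_k$. By \eqref{eq:arc},
\[
\partial_\theta h_1^\theta=\frac{a(\theta)-1}2,\qquad\partial_\theta\sum_lh_l^\theta\geq M_{a(\theta)}=\sum_{k<a(\theta)}\frac{k(k+1)}4.
\]
Integrating the first relation from a very negative $\theta$ gives $h_1=\frac12\sum_k\tau_k$. Integrating by parts in the definition of $V$ and using the second gives
\[
V(h)=\int e^\theta\,\partial_\theta\sum_lh_l^\theta\,d\theta\geq\sum_{k=1}^{N-1}\frac{k(k+1)}4e^{\tau_k}.
\]
The inequality between the arithmetic and geometric means concludes the proof.
\end{proof}

We now identify the games that make the potential grow. Rank the players by decreasing rating, breaking ties by label. Let $h_k(x)$ be the sum of the $k$ highest ratings, and put $\Lambda_r=r-r^{2/3}$. A game is a \emph{climb at rank $k$} if it opposes the players ranked $k$ and $k+1$, their ratings differ by at least $\Lambda_r$, and the higher rated one gains points.

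We will count climbs with fixed weights $\lambda_1,\ldots,\lambda_{N-1}>0$. Let $c$ be the profile with gaps $g_k(c)=\log\lambda_k$. For a fixed $\Gamma>0$, define
\begin{equation}\label{eq:target}
\mathcal T_r=\{x\in\Z_N:\ V(H+c)\geq\Gamma e^r\text{ for every profile }H\geq h(x)\}.
\end{equation}

\begin{lemma}\label{lem:climbs}
Suppose that at most $e^{5r/4}$ games lead from $\{\Vert x\Vert\leq R\}$ to $\mathcal T_r$, and that $N_k$ of them are climbs at rank $k$. Then, uniformly over such sequences,
\[
\sum_k\lambda_kN_k\geq(\Gamma-o(1))\,e^r/\eta\qquad\text{as }r\to\infty.
\]
\end{lemma}

\begin{proof}
At any given time, let $H_k$ be the maximum of $(r-\sqrt r)m_k$ and of all the values of $h_k$ so far. For large $r$, initially $H=(r-\sqrt r)m$, so $V(H+c)=o(e^r)$. Stop the sequence as soon as $V(H+c)\geq\Gamma e^r$, which happens at the latest after its last game. Until then, $H_k\leq rm_k+O(1)$ by Lemma \ref{lem:V}(a). Hence $G_k:=g_k(H)=r+O(\sqrt r)$ for all $k$.

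Consider a game, played from $x$, that raises $H_k$ to $H'_k$. Let $A$ be the set of the $k$ highest rated players after it. Some $i\in A$ has gained an amount $\delta\in(0,\eta]$ from some $j\notin A$, and
\[
H'_k-H_k\leq\delta,\qquad x(A)\geq H_k-\delta.
\]
By \eqref{eq:cut}, in $x$ every member of $A$ is ahead of every non-member by at least $G_k-2\delta\geq\Lambda_r$. By \eqref{eq:gain}, it follows that $\delta=o(1)$ and $e^{G_k}\delta\leq\eta+o(1)$.

If the game is not a climb at rank $k$, then either some other $i'\in A$ has $x^{i'}\leq x^i$, or some other $j'\notin A$ has $x^{j'}\geq x^j$. In the first case,
\[
2x^i\geq x^i+x^{i'}\geq H_k-\delta-H_{k-2}=2(H_k-H_{k-1})+G_{k-1}-\delta.
\]
Since also $-x^j\geq H_k-\delta-H_{k+1}$, we get $x^i-x^j\geq G_k+G_{k-1}/2-2\delta$. The second case is symmetric, with $G_{k+1}$ in place of $G_{k-1}$. In both, $e^{G_k}\delta\leq e^{-r/3}$ for large $r$.

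By Lemma \ref{lem:V}(b), each game increases $V(H+c)$ by at most $(1+o(1))\sum_k\lambda_ke^{G_k}(H'_k-H_k)$. Summing over the games,
\[
(\Gamma-o(1))e^r\leq(\eta+o(1))\sum_k\lambda_kN_k+O(e^{5r/4-r/3}),
\]
and the last term is $o(e^r)$.
\end{proof}

\begin{theorem}[optimal rigging]\label{thm:rigged}
The highest rating that can be reached from $0$ in at most $t$ games is
\[
\frac{N-1}2\log\frac{2Kt}{\Gamma_N}+o(1)\qquad\text{as }t\to\infty.
\]
\end{theorem}

\begin{proof}
Take $\lambda_k=1$ and $\Gamma=\Gamma_N$. By Lemma \ref{lem:V}(c), $\mathcal T_r$ contains $\{\max_ix^i>\frac{N-1}2r\}$. By Lemmas \ref{lem:stages} and \ref{lem:climbs}, the least number of games leading to the latter set is $(\Gamma_N+o(1))e^r/\eta$. Inverting this relation gives the result.
\end{proof}

Our last deterministic estimate concerns upsets. A \emph{$\Lambda$-upset} is a game in which a player beats an opponent rated at least $\Lambda$ points higher.

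\begin{lemma}[large upsets are rare]\label{lem:upsets}
Let $\Lambda$ be large enough. In any sequence of games starting from $\{\Vert x\Vert\leq R\}$, the number of $\Lambda$-upsets is at most $e^{-\Lambda/N}$ times the number of other games.
\end{lemma}

\begin{proof}
Put $a=\Lambda/N$. Let $y$ be the Euclidean projection of $x$ on $a\Perm$, and set $d=x-y$ and $\Psi(x)=\Vert d\Vert^2$. Then $\Psi$ is $C^1$ with gradient $2d$, and it vanishes at the starting point.

The point $y$ is a convex combination of vertices of $a\Perm$ that maximize the scalar product with $d$. If $d^i>d^j$, each such vertex has its $i$-th coordinate above its $j$-th, and hence $y^i-y^j\geq a$. Also, $y^i-y^j\leq(N-1)a$ in all cases. Writing $u=x^i-x^j$, we deduce that
\[
(u-(N-1)a)^+\leq d^i-d^j\leq(u-a)^+\qquad\text{whenever }u\geq-a.
\]
Consider a game between $i$ and $j$, labelled so that $u\geq0$. It changes $u$ by at most $2\eta\leq a$, so these bounds hold along the whole jump. If $i$ loses points, $\Psi$ does not increase. If $i$ gains points, $\Psi$ increases by at most
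\[
2(u+2\eta-a)^+\eta e^{-u}\leq2\eta e^{2\eta}e^{-a}.
\]
In a $\Lambda$-upset, $i$ loses at least $\eta/2$, so $\Psi$ decreases by at least $\eta(a-2\eta)$. This exceeds $2\eta e^{2\eta}$ for large $\Lambda$. Since $\Psi\geq0$, the claim follows.
\end{proof}

\section{The exact tail of the stationary distribution}\label{sec:exact}

Fix a non-constant $w\in\RR^N$, and write $\ell=\ell(w)$ and $U_r=\{x\in\Z_N:w\cdot x>\ell r\}$. Our lower bounds take the form
\begin{equation}\label{eq:lower}
\PP_0(X_{n(r)}\in U_r)\geq e^{-(1+o(1))\varphi(r)}\qquad\text{for some }n(r)=O(e^r),
\end{equation}
where $\varphi(r)$ is a positive multiple of $e^r$ or of $re^r$.

Let $O_\epsilon=\{x\in\Z_N:\Vert x\Vert\leq\epsilon\ell/\Vert w\Vert\}$. By (F1), a sequence of games that leads from $0$ into $U_{r+\epsilon}$ leads from every point of $O_\epsilon$ into $U_r$. Thus $\pi(U_r)\geq\pi(O_\epsilon)\,\PP_0(X_n\in U_{r+\epsilon})$ for every $n$, and $\pi(O_\epsilon)>0$ by (F2). Since $\epsilon$ is arbitrary, \eqref{eq:lower} implies
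\begin{equation}\label{eq:lowerpi}
\log\pi(U_r)\geq-(1+o(1))\varphi(r).
\end{equation}

With continuous scores, every climb requires an almost perfect score, and this cost dominates all others.

\begin{proof}[Proof of Theorem \ref{thm:exact}\textup{(ii)}]
After relabelling, $w=e_1$. Let $\varphi(r)=\alpha\Gamma_Nre^r/\eta$.

A climb requires a score above $1-2e^{-\Lambda_r}$. Given the past, each game is therefore a climb with probability at most $e^{-(\alpha-o(1))r}$. Let $n=\lfloor r^2e^r\rfloor$. By Lemmas \ref{lem:V}(c) and \ref{lem:climbs}, reaching $U_r$ from $\{\Vert x\Vert\leq R\}$ within $n$ games requires at least $j=(\Gamma_N-o(1))e^r/\eta$ climbs. This has probability at most
\[
\binom nje^{-(\alpha-o(1))rj}=e^{-(1-o(1))\varphi(r)},
\]
because $\log\binom nj=O(j\log r)$. Lemma \ref{lem:return} gives the upper bound.

For the lower bound, take a sequence of wins given by Lemma \ref{lem:stages} at $r+r^{-1/2}$. Replace each win by a game between the same players with any score above $1-e^{-r}/r$. Each replacement causes an error of at most $\sqrt2Ke^{-r}/r$. By (F1) the total error is $O(1/r)$, so the sequence still ends in $U_r$. Each of its $(\Gamma_N+o(1))e^r/\eta$ steps now has probability $e^{-(\alpha+o(1))r}$. This proves \eqref{eq:lower}, and hence \eqref{eq:lowerpi}.
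\end{proof}

With decisive scores the situation is more delicate. The choice of the pairs costs as much as the results, and the ranking may change many times on the way to $U_r$. We avoid describing the optimal history by comparing two scales directly.

\begin{lemma}[thinning]\label{lem:thinning}
Given $\epsilon\in(0,1)$ and $C_0\geq1$, there is $\gamma\in(0,1)$ with the following property. Let $r'\geq r$, and let a fixed sequence of $n\leq C_0e^{r'}$ games lead from $x_0$ to $x_n$, where $\Vert x_0\Vert\leq R$. Keep each game independently with probability $q=e^{r-r'}$, and let $k$ be the number of games kept. With probability $1-o(1)$, one can insert at most $ke^{-\gamma r/(2N)}$ wins among the kept games, so that the resulting sequence leads from $0$ to a point $z$ with
\[
|(1+\gamma)x_n-z|_*\leq\Theta:=(1+\gamma)r'-r+\epsilon.
\]
Here $o(1)\to0$ as $r\to\infty$, uniformly in $r'$, $x_0$ and the sequence.
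\end{lemma}

\begin{proof}
Choose $\gamma$ so that $1+2\gamma\leq e^{\epsilon/3}$ and $\eta\gamma C_0\leq\epsilon/16$. Put $\Lambda=\gamma r/2$, and note that $\Theta\geq\gamma r$. Throughout, $r$ is large. Let $\chi_t$ be the indicator that game $t$ is kept.

\emph{Step 1: construction.} We run $x$ from $x_0$ and $z$ from $0$. Write
\[
v=(1+\gamma)x-z,\qquad f_A=v(A)-\Theta m_{|A|}\quad(0<|A|<N).
\]
At time $t$ we first make a \emph{main move}: game $t$ is applied to $x$, and also to $z$ if $\chi_t=1$. Then we make \emph{repairs}: as long as some pair satisfies $z^j-z^i\geq\Lambda$ and $v^i-v^j\geq2\eta$, we let $i$ beat $j$ in $z$.

Every repair is a $\Lambda$-upset for $z$. By Lemma \ref{lem:upsets}, there are at most $ke^{-\Lambda/N}$ repairs in total. In particular the procedure terminates, and before each main move,
\begin{equation}\label{eq:repaired}
v^i-v^j\geq2\eta\quad\Longrightarrow\quad z^i-z^j>-\Lambda.
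\end{equation}

\emph{Step 2: effect of a repair.} A repair transfers at most $\eta$ from $v^i$ to $v^j$, and leaves $v^i\geq v^j$. The new $v$ is a convex combination of the old one and its image under the transposition of $i$ and $j$. So $|v|_*$ does not increase. If the repair increases $f_A$, then $j\in A$ and $i\notin A$. In that case, provided $|v|_*\leq\Theta$, Lemma \ref{lem:gap} shows that $f_A\leq-\Theta/2$ after the repair.

\emph{Step 3: effect of a main move.} The value of $f_A$ changes only if game $t$ opposes some $i\in A$ to some $j\notin A$. Put $y=x^i-x^j-r'$, with all quantities evaluated before the move. By \eqref{eq:gain}, and since $\chi_t\leq1+\gamma$, the increment of $f_A$ satisfies
\begin{equation}\label{eq:increment}
\Delta f_A\leq(1+\gamma)\eta\,\psi(r'+y)-\chi_t\eta\,\psi(z^i-z^j)\leq2\eta.
\end{equation}
Suppose that $|v|_*\leq\Theta$ and $f_A\geq-1-2\eta$. Lemma \ref{lem:gap} gives $v^i-v^j\geq\Theta+2f_A\geq2\eta$. Together with \eqref{eq:repaired}, this yields
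\begin{equation}\label{eq:zgap}
-\Lambda<z^i-z^j\leq r+(1+\gamma)y-\epsilon-2f_A.
\end{equation}
Hence $(1+\gamma)(r+y)\geq\gamma r/2-2-4\eta$, and therefore
\begin{equation}\label{eq:small}
r+y\geq\gamma r/4,\qquad\Delta f_A\leq2\eta e^{-\gamma r/4}\leq\epsilon/16.
\end{equation}

Define $a_t=\eta e^{-r-y-\gamma y^+}$ if game $t$ opposes $A$ to its complement and $r+y\geq\gamma r/4$. Otherwise let $a_t=0$. These numbers depend only on $A$ and the trajectory of $x$, so they are not random. Set
\[
\xi_t=a_t\{(1+\gamma)q-(1+2\gamma)\chi_t\}.
\]
Suppose now that $|v|_*\leq\Theta$ and $f_A\geq-\epsilon/4$. By \eqref{eq:zgap}, $z^i-z^j\leq r+y+\gamma y^+-\epsilon/2$. The right side is large by \eqref{eq:small}, so
\[
\eta\,\psi(z^i-z^j)\geq e^{\epsilon/3}a_t\geq(1+2\gamma)a_t.
\]
On the other hand,
\[
\eta\,\psi(r'+y)\leq qa_t+\eta e^{-r'}e^{-y}(1-e^{-\gamma y^+})\leq qa_t+\tfrac12\eta\gamma e^{-r'}.
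\]
Inserting both bounds in \eqref{eq:increment}, we obtain
\begin{equation}\label{eq:drift}
\Delta f_A\leq\xi_t+\eta\gamma e^{-r'}.
\end{equation}
This also holds, trivially, when game $t$ does not oppose $A$ to its complement.

\emph{Step 4: a failure forces a large sum.} Initially $f_A<-\epsilon/4$ for all $A$. Suppose that $|v|_*$ exceeds $\Theta$ at some point. Stop after the first move at which it does, and choose $A$ with $f_A>0$. Consider the last move that starts with $f_A<-\epsilon/4$. By Step 2, it is a main move. By \eqref{eq:increment} and \eqref{eq:small}, it increases $f_A$ by at most $\epsilon/16$. The later repairs do not increase $f_A$, and the later main moves obey \eqref{eq:drift}. Since $n\eta\gamma e^{-r'}\leq\epsilon/16$, the sum of the $\xi_t$ over some interval of times is at least $\epsilon/8$.

\emph{Step 5: large sums are unlikely.} Fix $A$, and let $\beta=e^{\gamma r/8}$. The $\xi_t$ are independent. Since $\beta a_t\leq\eta e^{-\gamma r/8}$ is small,
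\[
\log\EE[e^{\beta\xi_t}]\leq q\bigl\{(1+\gamma)\beta a_t-1+e^{-(1+2\gamma)\beta a_t}\bigr\}\leq0.
\]
Let $W_0=0$ and $W_t=(W_{t-1}+\xi_t)^+$, so that $W_t$ dominates every sum over an interval ending at $t$. As $\xi_t\geq0$ when $\chi_t=0$, we have $e^{\beta W_t}\leq e^{\beta(W_{t-1}+\xi_t)}+\chi_t$. Hence $e^{\beta W_t}+q(n-t)$ is a non-negative supermartingale. By the maximal inequality and a union bound over $A$, the probability of failure is at most $2^N(1+C_0e^r)e^{-\beta\epsilon/8}$, which tends to $0$.
\end{proof}

Thinning by a factor $q$ also reduces the relative entropy $\Ent(\cdot\,|\,\cdot)$ by the same factor. This is a form of Shearer's inequality \cite{CGFS}, whose short proof is included below.

\begin{proposition}\label{prop:limit}
Under \textup{(D)}, $J(r):=-e^{-r}\log\pi(U_r)$ converges to a limit $I\in(0,\infty)$, and \eqref{eq:lower} holds with $\varphi(r)=Ie^r$.
\end{proposition}

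\begin{proof}
The set $U_r$ is contained in $\{|x|_*>r\}$. It also contains a ball of any fixed radius centered at a vertex of $(r+O(1))\Perm$. By Theorem \ref{thm:shape}, $I:=\liminf J(r)$ is thus positive and finite. It suffices to prove \eqref{eq:lower}, because \eqref{eq:lowerpi} then gives $\limsup J(r)\leq I$.

For each $r$, choose $r'\geq r$ with $J(r')\leq I+1/r$. Apply Lemma \ref{lem:return} with $\lfloor C_0e^{r'}\rfloor$ games, where $C_0$ is large enough to make the first term negligible. We find $n\leq C_0e^{r'}$ and $x_0$, with $\Vert x_0\Vert\leq R$, such that
\[
D:=-\log\PP_{x_0}(X_n\in U_{r'})\leq(I+o(1))e^{r'}.
\]
Let $Q$ be the law of the $n$ games conditioned on this event, so that $\Ent(Q\,|\,\mu^{\otimes n})=D$.

For $T\subseteq\{1,\ldots,n\}$, let $Q_T$ be the law under $Q$ of the games indexed by $T$. By the chain rule, $D=\sum_tD_t$, where $D_t$ is the mean relative entropy, with respect to $\mu$, of game $t$ given all the previous ones. By convexity, conditioning on fewer games can only decrease this term. So $\Ent(Q_T\,|\,\mu^{\otimes|T|})\leq\sum_{t\in T}D_t$. If $T$ contains each index independently with probability $q=e^{r-r'}$, then
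\[
\EE\bigl[\Ent(Q_T\,|\,\mu^{\otimes|T|})\bigr]\leq qD\leq(I+o(1))e^r.
\]

Fix $\epsilon\in(0,1)$, and take $\gamma$ from Lemma \ref{lem:thinning}. Let $E_k$ be the set of sequences of $k$ games that lead from $0$ into $U_{r-\epsilon}$ after a suitable insertion of at most $ke^{-\gamma r/(2N)}$ wins. When $x_n\in U_{r'}$, the point $z$ of Lemma \ref{lem:thinning} satisfies
\[
w\cdot z>(1+\gamma)\ell r'-\ell\Theta=\ell(r-\epsilon).
\]
Therefore $\EE[Q_T(E_{|T|})]=1-o(1)$. Consider the three events
\[
|T|\leq2C_0e^r,\qquad Q_T(E_{|T|})\geq1-\epsilon,\qquad\Ent(Q_T\,|\,\mu^{\otimes|T|})\leq(1+\epsilon)qD.
\]
The first two have probability $1-o(1)$. The third has probability at least $\epsilon/(1+\epsilon)$, by Markov's inequality. Fix a set $T$ satisfying all three, and let $k=|T|$. The standard bound $\Ent(\nu\,|\,\nu')\geq\nu(E)\log(1/\nu'(E))-\log2$ gives
\[
\log\mu^{\otimes k}(E_k)\geq-\Bigl(\frac{1+\epsilon}{1-\epsilon}I+o(1)\Bigr)e^r.
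\]

At most $2C_0e^{r-\gamma r/(2N)}$ wins are inserted, so there are only $\exp(o(e^r))$ ways to choose their positions and players. One of these choices works for a subset of $E_k$ of relative measure at least $\exp(-o(e^r))$. By (D), the inserted wins occur with probability at least $\exp(-o(e^r))$. Hence, for some $n'\leq4C_0e^r$,
\[
\log\PP_0(X_{n'}\in U_{r-\epsilon})\geq-\Bigl(\frac{1+\epsilon}{1-\epsilon}I+o(1)\Bigr)e^r.
\]
Replace $r$ by $r+\epsilon$ and let $\epsilon$ tend to $0$ slowly. Since $C_0$ does not depend on $\epsilon$, this proves \eqref{eq:lower}.
\end{proof}

To bound the rate from below, we use that the process has to climb many times while avoiding almost all upsets.

\begin{lemma}\label{lem:upper}
Fix weights $\lambda_k$ and a constant $\Gamma$ as in \eqref{eq:target}. Suppose that, for large $r$ and from every state, the next game satisfies
\begin{equation}\label{eq:balance}
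\sum_k(e^{\lambda_k}-1)\,\PP(\text{climb at rank }k)\leq\PP(\Lambda_r\text{-upset}).
\end{equation}
Then $\log\pi(\mathcal T_r)\leq-(\Gamma-o(1))e^r/\eta$.
\end{lemma}

\begin{proof}
Fix $a\in(0,1)$. Let $N_k$ count the climbs at rank $k$ so far, and $N'$ the $\Lambda_r$-upsets. No game is of both kinds, and $e^{a\lambda}-1\leq a(e^\lambda-1)$. So \eqref{eq:balance} makes $\exp(a\sum_k\lambda_kN_k)(1-a)^{N'}$ a supermartingale.

Start from $\{\Vert x\Vert\leq R\}$ and play at most $r^2e^r$ games. Then $N'=o(e^r)$, by Lemma \ref{lem:upsets}. By Lemma \ref{lem:climbs} and Markov's inequality, the probability of ending in $\mathcal T_r$ is at most $\exp\{-(a\Gamma-o(1))e^r/\eta\}$. Apply Lemma \ref{lem:return}, and let $a\to1$.
\end{proof}

For a set $\mathcal J\subseteq\{1,\ldots,N-1\}$, let $\sep(\mathcal J)$ be the number of pairs of ranks $i<j$ such that $i\leq k<j$ for some $k\in\mathcal J$. In a given state, let $\mathcal J$ be the set of ranks $k$ with $g_k(h(x))\geq\Lambda_r$. Climbs can then occur only at ranks in $\mathcal J$, and at least $\sep(\mathcal J)$ pairs of players can produce a $\Lambda_r$-upset.

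\begin{proof}[Proof of Theorem \ref{thm:exact}\textup{(i)}]
The limit exists by Proposition \ref{prop:limit}. It remains to prove \eqref{eq:Ibounds}, and we may take $w=e_1$.

The ranks in $\mathcal J$ split the league into $|\mathcal J|+1$ blocks, so
\[
\sep(\mathcal J)\geq\binom N2-\binom{N-|\mathcal J|}2\geq\frac{N|\mathcal J|}2.
\]
The probability of a climb is at most $|\mathcal J|/\binom N2$, and that of a $\Lambda_r$-upset is at least $p\sep(\mathcal J)/\binom N2$. Thus \eqref{eq:balance} holds with all weights equal to $\lambda=\log(1+pN/2)$. For these weights $c=(\log\lambda)m$, so $V(H+c)=\lambda V(H)$. By Lemma \ref{lem:V}(c), $U_r\subseteq\mathcal T_r$ with $\Gamma=\lambda\Gamma_N$. Lemma \ref{lem:upper} gives the first inequality.

For the second, use the schedule of Lemma \ref{lem:stages}. A round of size $k$ has $n=2M_k$ games, and $n_l\leq k^2/4\leq2n/k$. Its games can be ordered in
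\[
\frac{n!}{\prod_ln_l!}\geq\frac{(n/e)^n}{(2n/k)^n}=\Bigl(\frac k{2e}\Bigr)^n
\]
ways. So $n$ random games form such a round with probability at least $(pk/(eN^2))^n$.

Take a uniformly chosen game of the schedule. In the limit, the size $k$ of its round is uniform on $\{2,\ldots,N\}$ with probability $2/3$, and equal to $N$ otherwise. The mean of $\log k$ is therefore at least $\log(N!)/(N-1)\geq\log N-1$. Thus \eqref{eq:lower} holds with $\varphi(r)=\eta^{-1}\Gamma_N\log(e^2N/p)\,e^r$, and \eqref{eq:lowerpi} concludes the proof.
\end{proof}

\section{Fair leagues and all-time records}\label{sec:applications}

When every game is a fair coin toss, the two methods just used give the same rate for the total spread of the ratings.

\begin{theorem}[spread of a fair league]\label{thm:fair}
Suppose that each $S^{ij}$ equals $\pm1$ with probability $1/2$. Let $\lambda_1,\ldots,\lambda_{N-1}$ be the unique positive numbers such that $\lambda_ke^{\lambda_k}$ is proportional to $m_k$ and $\sum_k(e^{\lambda_k}-1)=\binom N2$. Put $\bar\lambda=\prod_k\lambda_k^{m_k/M_N}$. Then
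\[
\log\pi\Bigl(\sum_{i<j}|x^i-x^j|>2M_Nr\Bigr)\sim-\frac{M_N\bar\lambda}{2K}\,e^r.
\]
\end{theorem}

\begin{proof}
Take $w=(N-1,\ldots,1,0)$, so that $w\cdot x=\sum_k\sigma_k(x)$ and $\ell(w)=M_N$. The maximum of $w\cdot x$ over all relabellings of the players is $\frac12\sum_{i<j}|x^i-x^j|$. By symmetry, it suffices to prove that $I(w)=M_N\bar\lambda/\eta$. We use that every profile satisfies $\sum_kh_k=\sum_km_kg_k(h)$, by summation by parts.

In particular, $\sum_kc_k=M_N\log\bar\lambda$. By Lemma \ref{lem:V}(a), $U_r\subseteq\mathcal T_r$ with $\Gamma=M_N\bar\lambda$. Put $a_k=e^{\lambda_k}-1$. All wins are equally likely, so \eqref{eq:balance} holds if $\sum_{k\in\mathcal J}a_k\leq\sep(\mathcal J)$ for every $\mathcal J$. Each maximal run of $s$ consecutive indices outside $\mathcal J$ accounts for $s(s+1)/2$ unseparated pairs. Since $\sum_ka_k=\binom N2$, we need only check that any $s$ consecutive terms $a_k$ add up to at least $s(s+1)/2$.

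The function $(1+a)\log(1+a)$ is increasing and convex on $[0,\infty)$, and its value at $a_k$ is proportional to $m_k$. So the sequence $a_k$, extended by $a_0=a_N=0$, is concave and symmetric. The smallest sum of $s$ consecutive terms among $a_1,\ldots,a_{N-1}$ is therefore $a_1+\cdots+a_s$. Since $a_k/k$ is non-increasing, so is the ratio $(a_1+\cdots+a_s)/(1+\cdots+s)$, which equals $1$ at $s=N-1$. This proves \eqref{eq:balance}, and Lemma \ref{lem:upper} gives $I(w)\geq M_N\bar\lambda/\eta$.

Conversely, define a law $\nu$ on wins as follows. Player $k$ beats $k+1$ with probability $\nu_k=e^{\lambda_k}/(N(N-1))$, and $i$ beats $j$ with probability $1/(N(N-1))$ whenever $j>i+1$. These probabilities add up to $1$. We have $\nu_k\lambda_k=\kappa m_k$ for some $\kappa>0$, and so $\Ent(\nu\,|\,\mu)=\kappa M_N$.

Fix $\epsilon\in(0,1)$, and consider rounds of size $N$ with $n_l=\lceil(1-\epsilon)n\nu_l\rceil$. By the law of large numbers under $\nu$ and a change of measure, we can fix $n$ so large that $n$ games of law $\mu$ form a round with probability at least $e^{-n(\kappa M_N+\epsilon)}$. Apply Lemma \ref{lem:round}, starting from a level so negative that $B\leq0$. After $j$ rounds we have $e^\theta\sim2\eta j$. Since $e^{d_l}\geq(1-\epsilon)n\kappa/(2\lambda_l)$,
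\[
e^{w\cdot x/M_N}\geq\exp\Bigl(\theta+\sum_l\frac{m_ld_l}{M_N}\Bigr)\geq(1-\epsilon-o(1))\frac{\eta\kappa}{\bar\lambda}\,jn.
\]
So $U_r$ is reached with $jn\sim\bar\lambda e^r/((1-\epsilon)\eta\kappa)$ games. By \eqref{eq:lowerpi}, $I(w)\leq(\kappa M_N+\epsilon)\bar\lambda/((1-\epsilon)\eta\kappa)$. Let $\epsilon\to0$.
\end{proof}

We return to general scores. The tail is so thin that records become deterministic in the limit.

\begin{theorem}[all-time records]\label{thm:records}
For any $X_0$ and any player $i$, almost surely as $t\to\infty$,
\[
\frac2{N-1}\max_{s\leq t}X_s^i=
\begin{cases}
\log\log t-\log I(e_i)+o(1)&\text{under \textup{(D)}},\\[2pt]
\log\log t-\log\log\log t-\log\dfrac{\alpha\Gamma_N}{2K}+o(1)&\text{under \textup{(C)}}.
\end{cases}
\]
In particular, under \textup{(C)} the difference between the records of any two players tends to $0$.
\end{theorem}

\begin{proof}
Take $w=e_i$, and let $\varphi(r)$ be $I(e_i)e^r$ or $\alpha\Gamma_Nre^r/\eta$, respectively. In both cases we have proved \eqref{eq:lower} and $\log\pi(U_r)\sim-\varphi(r)$. Define $r_t$ by $\varphi(r_t)=\log t$. The claim is that the record equals $\ell r_t+o(1)$. Since $r_t\to\infty$, (F1) allows us to assume that $X_0\sim\pi$. The process is then ergodic, because $\pi$ is the only stationary distribution.

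Fix $\epsilon>0$. The probabilities $\pi(U_{r_t+\epsilon})=t^{-e^\epsilon+o(1)}$ are summable. By the Borel--Cantelli lemma, and since $r_t$ increases to infinity, the record is eventually at most $\ell(r_t+\epsilon)$.

For the lower bound, fix $t$ and let $n=n(r_t-\epsilon)=O(\log t)$ be given by \eqref{eq:lower}. A \emph{trial} consists in waiting for a visit to $O_\epsilon$ and then playing $n$ games. It \emph{succeeds} if these games would lead from $0$ into $U_{r_t-\epsilon}$, in which case the process enters $U_{r_t-2\epsilon}$. Successive trials succeed independently, each with probability at least $t^{-e^{-\epsilon}+o(1)}$. The probability that the first $\lfloor t/\log^2t\rfloor$ trials all fail is therefore summable in $t$.

By the ergodic theorem, the visits to $O_\epsilon$ have positive frequency, and each trial uses up at most $n$ of them. So, almost surely for large $t$, at least $t/\log^2t$ trials are completed by time $t$. Hence the record is eventually at least $\ell(r_t-2\epsilon)$.
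\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

An extreme list of Elo ratings is about as unlikely as the shortest sequence of games that produces it, and the length of that sequence is governed by the permutohedral norm. For the logistic system, this principle yields exact logarithmic asymptotics for the tail and almost sure asymptotics for the records. Several questions remain open.

\begin{itemize}
\item \emph{The rate for decisive scores.} We know that $I(e_i)$ exists and satisfies \eqref{eq:Ibounds}, but we have not computed it. For win/loss games, is it smallest for the strongest player? By Theorem \ref{thm:records}, a unique minimizer would eventually hold the record of the league forever.

\item \emph{Moderate deviations.} Our results keep $N$ and $K$ fixed, and the formula for the records is informative only when $\log t$ is large compared with $\Gamma_N/K$. It would be useful to describe the transition from the fluctuations of order $\sqrt K$ studied in \cite{CT} to the doubly exponential regime.

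\item \emph{Other prediction functions.} Theorem \ref{thm:shape} covers the Gaussian function first used by Elo. For it, a bounded shift in $r$ changes $F(r)$ by an unbounded factor, so an analogue of Theorem \ref{thm:exact} would need finer estimates than ours.
\end{itemize}

\begin{thebibliography}{9}

\bibitem{aldous}
D.~Aldous.
Elo ratings and the sports model: a neglected topic in applied probability?
\emph{Statist. Sci.}, 32(4):616--629, 2017.

\bibitem{CGFS}
F.~R.~K. Chung, R.~L. Graham, P.~Frankl and J.~B. Shearer.
Some intersection theorems for ordered sets and graphs.
\emph{J. Combin. Theory Ser. A}, 43:23--37, 1986.

\bibitem{CT}
R.~Cortez and H.~Tossounian.
Convergence and stationary distribution of Elo rating systems.
arXiv:2410.09180, 2024.

\bibitem{elo}
A.~E. Elo.
\emph{The Rating of Chessplayers, Past and Present}.
Arco, 1978.

\bibitem{GG}
C.~M. Goldie and R.~Gr\"ubel.
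Perpetuities with thin tails.
\emph{Adv. in Appl. Probab.}, 28:463--480, 1996.

\bibitem{nozawa}
W.~Nozawa.
Variance scaling of Elo ratings under rating-based matching.
arXiv:2612.36369, 2026.

\bibitem{OZ}
S.~Olesker-Taylor and L.~Zanetti.
An analysis of Elo rating systems via Markov chains.
arXiv:2406.05869, 2024.

\bibitem{rado}
R.~Rado.
An inequality.
\emph{J. London Math. Soc.}, 27:1--6, 1952.

\bibitem{shah}
R.~Shah.
Achieving the highest possible Elo rating.
In \emph{12th International Conference on Fun with Algorithms}, LIPIcs 291, 29:1--29:21, 2024.

\end{thebibliography}

\end{document}
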